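\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\def\rr{\mathbb{R}}
\def\eps{\varepsilon}
\def\Dom{\mathrm{Dom}}
\def\dist{\mathrm{dist}}
\def\vol{\mathrm{vol}}
\def\cK{\mathcal{K}}
\def\cN{\mathcal{N}}
\def\tO{\widetilde O}

\title{Learning Space Partitions from Dominance Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many multi-objective optimizers, including the space-partition method LaMOO, decide where to search from the Pareto dominance between samples. This signal is widely thought to fail as the number of objectives $M$ grows, because almost all pairs become incomparable. We prove that on convex problems it need not fail. Using only an oracle that says whether one point dominates another, we find an $\eps$-Pareto point of any number of convex Lipschitz objectives with bounded sublevel sets in $\rr^d$ with $O(d^2\log(1/\eps)\log(d/\eps))$ queries. The bound is independent of $M$. Up to logarithms, it is the optimal high-accuracy cost of minimizing a \emph{single} objective from exact values. For smooth strongly convex objectives we also learn the whole Pareto set, at a cost proportional to its packing number. For fixed $M$ and condition number, this determines the minimax query complexity: $\widetilde\Theta(d\,\eps^{-(M-1)})$. Our partitions are learned from deliberately bad samples, and this is necessary. An algorithm confined to a ball that contains every improvement on its starting point can need exponentially many queries in $M$, even for isotropic quadratics.
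\end{abstract}

\section{Introduction}

Designs such as neural architectures and drug candidates are judged by several criteria at once. Multi-objective optimization (MOO) models this as
\begin{equation}
\min\ f_1(x),\dots,f_M(x)\qquad \text{s.t.}\quad x\in\Omega\subseteq\rr^d .
\end{equation}
We write $y\preceq x$ if $f_i(y)\le f_i(x)$ for all $i$. If one of these inequalities is strict, $y$ \emph{dominates} $x$. The feasible points that no feasible point dominates form the \emph{Pareto set} $\Omega_P$.

LaMOO \citep{lamoo} searches for $\Omega_P$ by learning partitions of $\Omega$. It labels each sample by its \emph{dominance number}, the number of samples that dominate it, and trains a classifier to separate good regions from bad ones. Its authors view this as a data-driven cutting-plane method. Their analysis treats one scalar function on a finite set, and it assumes an oracle that halves the set while probably keeping the optimum. Whether dominance carries enough information to build such partitions is left open. They also point out the main obstacle: with many objectives, the samples may all be mutually non-dominated, and then the labels say nothing.

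This loss of \emph{dominance pressure} is a real obstacle. The points that dominate $x$ can lie in a cone of exponentially small angle. A trial that misses the cone does not reveal which objective got worse, or where the cone is. So we ask: \emph{how many dominance comparisons are needed to learn where the Pareto set is?}

We answer this question for convex problems.
\begin{itemize}
\item One Pareto point costs $\tO(d^2)$ comparisons for any number of objectives, without smoothness or strict convexity. This is optimal up to logarithms (Theorem~\ref{thm:one}).
\item For smooth strongly convex objectives, the whole Pareto set costs a polynomial in $d$ times its packing number, for any $M$ (Theorem~\ref{thm:all}). For fixed $M$ and condition number, the cost is optimal in both $d$ and $\eps$, up to logarithms, among all algorithms that ask yes/no questions of any kind (Theorem~\ref{thm:minimax}).
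\item Sampling only in the promising region can be exponentially worse (Theorem~\ref{thm:local}).
\end{itemize}

The main idea is to search for \emph{worse} points instead of better ones. A point that dominates $x$ is hard to find, but a point dominated by $x$ can be found by walking away in any direction. We stop at the first point $z$ on the walk that is worse than a small neighborhood of $x$. The convex set $\{y:y\preceq z\}$ then contains every improvement on $x$, has a known interior point, and has $x$ almost on its boundary. A supporting hyperplane of this set can be learned from dominance labels, and we control its position through the direction of the walk.

\section{Related Work}

\textbf{Learning Space Partitions.} \citet{hashimoto} analyze repeated classification of the sublevel sets of one objective. LaMCTS \citep{lamcts} combines learned partitions with tree search, and LaMOO carries this over to MOO. We study the information in LaMOO's labels. Our algorithms are different from LaMOO, and we make no claim about its SVM and tree-search implementation.

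\textbf{Dominance-Based Search.} \citet{rudolph} showed that convergence results for evolutionary algorithms do not carry over directly from one objective to two. \citet{ikeda} described poor solutions that are almost never dominated. \citet{teytaud07} used metric entropy to show that comparison-based approximation in Hausdorff distance is not much faster than random search unless there are few objectives. \citet{teytaud11} obtained less pessimistic bounds for restricted families of objectives, both for one point and for the whole set. These two papers are the closest to our question, and the lower bound in Theorem~\ref{thm:minimax} uses the same counting principle. Direct multisearch \citep{dms} maintains a list of non-dominated points, and its general iteration bound for smooth nonconvex problems is $O(\eps^{-2M})$ \citep{dmswcc}. We know of no earlier dominance-only algorithm for general convex objectives with cost polynomial in $d$, $M$ and $\log(1/\eps)$.

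\textbf{Optimization from Weak Oracles.} One convex function can be minimized with $\tO(d^2)$ values \citep{protasov,lsv}, and this is nearly optimal \citep{kerger,zzql}. Comparisons suffice for one smooth convex function \citep{karabag,zhangli,richtarik} and for a regular convex preference \citep{scheinberg}. These methods need every pair of points to be comparable. Multi-agent methods such as those of \citet{gupta} and \citet{choo} query each agent separately. Reductions from separation to membership \citep{gls,lsv} need a known interior point. For the set $\{y:y\preceq x\}$, finding such a point is the whole difficulty. We use the reduction of \citet{lsv} as a subroutine.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Method & Feedback & Objectives & Queries\\
\midrule
\citet{protasov}; \citet{lsv} & exact values & one, convex & $\tO(d^2)$\\
\citet{karabag} & comparisons & one, smooth convex & $\tO(d^4)$\\
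\citet{zhangli} & comparisons & one, smooth convex & $\tO(d^2)$\\
\textbf{DoCut} (Theorem~\ref{thm:one}) & dominance only & any number, convex & $\tO(d^2)$\\
\bottomrule
\end{tabular}
\caption{The cost of one high-accuracy solution.}
\end{table}

\section{Partitions from Dominance: A Theoretical Understanding}

\subsection{Problem Setting}

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $C(x):=\{y\in\rr^d:y\preceq x\}$. The algorithm sees the objectives only through the following oracle.

\begin{definition}[Dominance oracle]
The query $\Dom(y,x)$ returns \emph{yes} if $f_i(y)<f_i(x)$ for all $i$, and \emph{no} if $f_i(y)>f_i(x)$ for some $i$. In the remaining cases it may return either answer.
\end{definition}

Thus \emph{yes} implies $y\preceq x$, and \emph{no} implies $f_i(y)\ge f_i(x)$ for some unknown $i$. The dominance number of $x$ in the sample $\{x,y\}$ is such an oracle, and it costs at most two evaluations. Our upper bounds hold however ties are answered. Our lower bounds hold for the oracle that says \emph{yes} exactly when $y\preceq x$. We count queries and allow exact real arithmetic. The constants in our assumptions are known to the algorithm.

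We measure a point by the standard \emph{Pareto gap} \citep[see][]{tanabe},
\begin{equation}
\Delta(x):=\sup_{y\in\Omega}\ \min_{i}\ \bigl(f_i(x)-f_i(y)\bigr).
\end{equation}
A point $x$ is \emph{$\eps$-Pareto} if $\Delta(x)\le\eps$, that is, if no feasible point improves every objective by more than $\eps$.

\subsection{Finding a Pareto Point with Any Number of Objectives}

\begin{assumption}\label{A}
$\Omega$ is a known closed convex set with nonempty interior, and $x_0\in\Omega$. Each $f_i:\rr^d\to\rr$ is convex, is $G$-Lipschitz on $B(x_0,5R)$, and satisfies $\{x:f_i(x)\le f_i(x_0)\}\subseteq B(x_0,R)$.
\end{assumption}

Queries may leave $\Omega$. Sec.~\ref{sec:ablation} shows that this freedom is necessary.

\begin{theorem}\label{thm:one}
Under Assumption~\ref{A}, for $0<\eps\le GR$ and $0<\rho\le1/2$, the algorithm DoCut makes
\begin{equation}
O\!\left(d^2\,\log\frac{2GR}{\eps}\,\log\frac{dGR}{\eps\rho}\right)
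\end{equation}
dominance queries, all in $B(x_0,10R)$. It returns $\hat x\in\Omega$ with $\hat x\preceq x_0$, and $\Delta(\hat x)\le\eps$ with probability at least $1-\rho$. The implied constant is absolute, and the algorithm does not need to know $M$.

Conversely, there is an absolute $c>0$ such that for every $M$, all large $d$ and $\eps\le cGR/\sqrt d$, any algorithm that succeeds with probability $1/2$ needs $c\,d^2/\log d$ queries.
\end{theorem}

All proofs are in Appendix~\ref{app}. The converse is a short reduction to the theorem of \citet{zzql}.

\textbf{Remarks.} \emph{Invariance and noise.} Strictly increasing transformations of the objectives do not change dominance, so the objectives only need to be convex after such transformations. The gap is then measured in the convex scale. If each answer is flipped independently with probability at most $1/3$, majority voting costs one more logarithmic factor.

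\emph{Recognizing Pareto points.} For $\mu$-strongly convex objectives on $\Omega=\rr^d$, run DoCut from $x$ with accuracy $\mu\eps^2/8$. If $x\in\Omega_P$, then $C(x)=\{x\}$ and the output is $x$. If $\dist(x,\Omega_P)>\eps$, then with probability $1-\rho$ the output dominates $x$, by Lemma~\ref{lem:geom}(c). So any given point can be classified as good or bad with $\tO(d^2)$ queries.

\subsection{Extension to the Whole Pareto Set}

A space partition should keep all of $\Omega_P$. \citet{lamoo} motivate their method by the shape of $\Omega_P$ for certain positive definite quadratics. The following nonparametric class contains those examples.

\begin{assumption}\label{B}
$\Omega=\rr^d$. Each $f_i$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and has its minimizer in $B(0,R)$.
\end{assumption}

Put $\kappa:=L/\mu$ and $m:=\min\{M,d\}$. The \emph{packing number} $\cN(s)$ is the largest number of points of $\Omega_P$ with pairwise distances greater than $s$.

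\begin{theorem}\label{thm:all}
Under Assumption~\ref{B}, let $0<\eps\le R$ and $0<\rho\le 1/2$. With probability at least $1-\rho$, the algorithm DoCover returns a set $P$ within Hausdorff distance $\eps$ of $\Omega_P$, with
\begin{equation}
|P|\le \cN:=\cN\!\left(\frac{\eps}{32\,m\,\kappa^{3/2}}\right),
\qquad\text{after}\qquad
\tO\bigl(md\,\min\{d,m^2\kappa^2\}\cdot\cN\bigr)
\end{equation}
dominance queries. Here $\tO$ hides a fixed power of $\log(d\kappa R\cN/(\eps\rho))$.
\end{theorem}

The factor in front of $\cN$ is at most $d^3$. The cost is therefore governed by the size of the Pareto set, however many objectives produce it. For example, if $\Omega_P$ is a curve of finite length, the cost is nearly linear in $1/\eps$. In the worst case the rate is as follows.

\begin{theorem}\label{thm:minimax}
Fix $M\ge2$ and $\kappa>1$. Let $d\ge M$ and $\eps\le\eps_0(M,\kappa)R$. Under Assumption~\ref{B}, the minimax number of dominance queries needed to learn $\Omega_P$ to Hausdorff distance $\eps$ with probability $2/3$ is
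\begin{equation}
\widetilde\Theta\bigl(d\,(R/\eps)^{M-1}\bigr),
\end{equation}
where the hidden factors are constants depending on $M,\kappa$ and a fixed power of $\log(dR/\eps)$. The lower bound holds even if arbitrary yes/no questions about the objectives are allowed.
\end{theorem}

\textbf{Remarks.} \emph{Relation with the $(\alpha,\eta)$-oracle.} In the model of \citet{lamoo}, narrowing down a space of size $N$ takes about $N^\alpha$ samples, where $\alpha$ is assumed. Theorem~\ref{thm:all} provides such an exponent for continuous MOO. The region $\Omega_{\rm good}:=P+B(0,\eps)$ contains $\Omega_P$. For fixed $M$ and $\kappa$, Lemma~\ref{lem:geom}(b) bounds its volume by $O((\eps/R)^{d-M+1})$ times that of $B(0,R)$. So for $d\ge M$, shrinking the volume by a factor $N$ while keeping every Pareto point takes
\[
\tO(d\,N^{\alpha})\ \text{queries},\qquad \alpha=\frac{M-1}{d-M+1}.
\]
This is their semi-parametric regime $\alpha<1$ as soon as $d>2M-2$.

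\emph{Hypervolume.} Every Pareto-optimal objective vector is within $O(\eps)$ of the objective vector of a point of $P$. So for a fixed problem and reference point, the hypervolume of $P$ is within $O(\eps)$ of the maximum.

\section{DoCut and DoCover: Dominance Cutting Planes}

DoCut (Alg.~\ref{alg:cut}) is a center-of-gravity method \citep{levin,newman}. It keeps an incumbent $x$ and a convex region $S$ that contains all feasible points substantially better than $x$. Each round has three steps: (1) compare the centroid $c$ of $S$ with $x$; (2) find a worse point $z$; (3) learn a cut through $c$ from comparisons with $z$.

\begin{algorithm}[h]
\small
\caption{DoCut, in units where $x_0=0$ and $R=G=1$.}\label{alg:cut}
\begin{algorithmic}[1]
\State $\tau\gets\eps/2$, \ $\delta\gets\tau^4/(144^2d)$, \ $n\gets\lceil3d\ln(2/\tau)\rceil$, \ $x\gets0$, \ $S\gets\Omega\cap B(0,1)$.
\For{$n$ rounds}
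\State $c\gets$ centroid of $S$. \textbf{If} $\Dom(c,x)=$ yes, \textbf{then} $x\gets c$.\label{l:inc}
\State $u\gets(x-c)/|x-c|$, or $u\gets e_1$ if $x=c$. Set $(t_-,t_+)\gets(0,4)$.\label{l:start}
\While{$t_+-t_->\delta$}
\State $t\gets(t_-+t_+)/2$.
\State \textbf{If} all $2d$ queries $\Dom(x\pm\delta e_j,\,x+tu)$ return yes, \textbf{then} $t_+\gets t$, \textbf{else} $t_-\gets t$.\label{l:test}
\EndWhile
\State $z\gets x+t_+u$.
\State Find $q\in\{c\pm\frac\tau4e_j:j\le d\}$ with $\Dom(q,z)=$ no. \textbf{If} there is none, \textbf{return} $x$.\label{l:q}
\State Separate $q$ from $C(z)$ by Lemma~\ref{lem:sep}, with ball $B(x,\delta/\sqrt d)$, $D=3$, $\zeta=\tau/10$ and failure probability $\rho/n$. Call the resulting normal $a$.\label{l:sep}
\State $S\gets S\cap\{y:a^\top(y-c)\le0\}$.
\EndFor
\State \textbf{return} $x$.
\end{algorithmic}
\end{algorithm}

\textbf{Finding a Worse Point.} We walk from $x$ directly away from $c$. Where the bisection stops, some objective is almost equal at $x$ and $z$. Unless the walk was very short, convexity along the line forces that objective to be almost as large at $c$. After a very short walk, the comparison in line~\ref{l:inc} gives the same conclusion. So $c$ is not deep inside $C(z)$. The algorithm never learns which objective is responsible, and this is why $M$ does not enter the cost.

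\textbf{Learning the Partition.} The set $C(z)$ contains a known ball around $x$, and $\Dom(\cdot,z)$ tests membership in it. Hence $\tO(d)$ labels give a linear classifier that approximately separates $c$ from $C(z)$. Substantial improvements on $x$ are deep inside $C(z)$, so the cut keeps all of them. Computing the centroid uses no queries.

\textbf{Covering the Pareto Set.} DoCover (Alg.~\ref{alg:cover}) grows a set of well-separated, nearly Pareto points by polling around each one. This outer loop is in the spirit of \citet{dellnitz} and \citet{dms}. The guarantee comes from two subroutines that use only dominance. \textsc{Span}$(x,\gamma)$ finds a subspace of dimension at most $m$ that is within $\gamma$ of every gradient $\nabla f_i(x)$, again by walking to worse points (Lemma~\ref{lem:span}). \textsc{Project}$(x,s)$ finds a point $q\preceq x$ within distance $s$ of $\Omega_P$ (Lemma~\ref{lem:proj}). Since \textsc{Project} increases no objective, the loop is a descent method for all weighted sums of the objectives at once.

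\begin{algorithm}[h]
\small
\caption{DoCover, in units where $\mu=R=1$.}\label{alg:cover}
\begin{algorithmic}[1]
\State $h\gets\eps/(2\kappa\sqrt m)$, \ $s\gets\eps/(16m\kappa^{3/2})$, \ $P\gets\{\textsc{Project}(0,s/4)\}$.
\While{some $c\in P$ is unprocessed}
\State Mark $c$ as processed. Let $u_1,\dots,u_k$ be an orthonormal basis of $\textsc{Span}(c,\eps/2)$.
\For{$u\in\{\pm u_1,\dots,\pm u_k\}$}
\State $q\gets\textsc{Project}(c+hu,\,s/4)$. \textbf{If} $\dist(q,P)>s$, \textbf{then} add $q$ to $P$.
\EndFor
\EndWhile
\State \textbf{return} $P$.
\end{algorithmic}
\end{algorithm}

\section{Ablation of the Assumptions}\label{sec:ablation}

\textbf{Sampling Only in the Promising Region.} LaMOO explores bad regions in case they hide good solutions. The next theorem gives a second reason to explore. Samples in a region can be indispensable even when it is known to contain no improvement.

\begin{theorem}\label{thm:local}
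Let $M\ge2$, $d=M+1$, $0<r\le1/(2M)$ and $\Omega=B(0,r)$. Consider any randomized algorithm that makes $K$ dominance queries, all on points of $\Omega$. There are objectives $f_i(x)=|x-c_i|^2$ with $|c_i|\le1.1$ such that $C(0)\subseteq\Omega$ and $\Delta(0)\ge r^2/4$, but the algorithm outputs a point of $C(0)\setminus\{0\}$ with probability at most $(K+1)(2Mr)^{M-1}$.
\end{theorem}

These problems satisfy Assumption~\ref{A} with $x_0=0$, $R=3$ and $G=40$. For $r=1/(4M)$, a confined algorithm needs on the order of $2^M$ queries to improve on the origin at all. DoCut does so with $O(M^2\log^2M)$ queries.

\textbf{Dropping Strong Convexity.} Under Assumption~\ref{A} alone, the whole Pareto set cannot be learned from dominance with any budget.

\begin{observation}\label{obs}
For every $d$ there is a distribution over three-objective problems satisfying Assumption~\ref{A}, with $\Omega=\rr^d$, $R=4$ and $G=3$, in which $f_3$ has a unique minimizer $a\in\Omega_P$ and the following holds. If an algorithm makes finitely many dominance queries and outputs at most $n$ points, then one of them is within $\eps$ of $a$ with probability at most $n(2\eps)^d$.
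\end{observation}

\section{Conclusion}

Dominance alone is enough to learn space partitions for convex MOO. One Pareto point costs as much as one scalar optimum, up to logarithms, for any number of objectives. For a fixed number of well-conditioned objectives, the whole Pareto set costs about as many comparisons as there are bits in its description. Both results rely on samples chosen to be worse than the incumbent. We have not determined the best dependence on $\kappa$ and $m$ in Theorem~\ref{thm:all}, and nonconvex objectives remain open.

\appendix
\section{Proofs}\label{app}

\subsection{One Pareto Point}

A \emph{membership test} for a closed convex set accepts every interior point and rejects every point outside the set. It may answer either way on the boundary. We use the following fact twice:
\begin{equation}\label{eq:slater}
\text{if $f_i(y^*)<f_i(z)$ for all $i$, then $\Dom(\cdot,z)$ is a membership test for $C(z)$.}
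\end{equation}
Indeed, an interior point of $C(z)$ can be written as $\theta y^*+(1-\theta)y'$ with $\theta\in(0,1)$ and $y'\in C(z)$. By convexity it is strictly better than $z$ in every objective.

The first lemma is a form of the reduction of \citet{lsv}. For completeness we prove it by second differences, as in \citet{vaggw}.

\begin{lemma}\label{lem:sep}
Let $\cK$ be a closed convex set with a membership test. Suppose we are given a ball $B(b,r)\subseteq\cK$ and a point $q\notin\operatorname{int}\cK$ with $|q-b|\le D$. For $\zeta,\rho\in(0,1/2]$, using $O(d\log\frac{dD}{r\zeta\rho})$ tests in $B(b,3D)$, we can compute a unit vector $a$ such that, with probability at least $1-\rho$,
\[
a^\top(y-q)\le\zeta\,(D+|y-q|)\qquad\text{for all }y\in\cK .
\]
\end{lemma}

\begin{proof}
Take $b=0$ and $D=1$, so $r\le1$. The gauge $\psi(y):=\inf\{t>0:y/t\in\cK\}$ is convex and $(1/r)$-Lipschitz. It is at most $1$ on $\cK$, and $1\le\psi(q)\le1/r$. Put
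\[
\xi=\zeta/8,\qquad n=\lceil 2d/(r\rho\xi)\rceil,\qquad h=r\xi/\bigl((n+1)\sqrt d\bigr).
\]
Draw $w$ uniformly from the grid $q+h\{1,\dots,n\}^d$, and let
\[
g_j^+=\frac{\psi(w+he_j)-\psi(w)}h,\qquad g_j^-=\frac{\psi(w)-\psi(w-he_j)}h .
\]
A subgradient $g$ of $\psi$ at $w$ satisfies $g_j^-\le g_j\le g_j^+$. With the other coordinates fixed, the sum of $g_j^+-g_j^-$ over the $n$ values of $w_j$ telescopes and is at most $2/r$. Hence $\mathbb E\sum_j(g_j^+-g_j^-)\le2d/(rn)\le\rho\xi$. By Markov's inequality, $|g^+-g|\le\xi$ with probability at least $1-\rho$. Assume this event.

Each point $v\in\{w,w+he_1,\dots,w+he_d\}$ is within $r\xi$ of $q$, so $1-\xi\le\psi(v)\le2/r$. If the test accepts $v/t$, then $\psi(v)\le t$. If it rejects, then $\psi(v)\ge t$. Bisection over $t\in[1/2,2/r]$ therefore finds each $\psi(v)$ to within $h\xi/(2d)$, with the stated number and location of tests. The resulting estimate $\hat g$ of $g^+$ satisfies $|\hat g-g|\le2\xi$.

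We have $g^\top w\ge\psi(w)-\psi(0)\ge1-\xi$ and $|w|\le1+\xi$. So $|g|\ge1-2\xi$ and $|\hat g|\ge1/2$. For $y\in\cK$,
\[
g^\top(y-q)\le\psi(y)-\psi(w)+|g|\,|w-q|\le2\xi ,
\]
and thus $\hat g^\top(y-q)\le2\xi(1+|y-q|)$. Take $a=\hat g/|\hat g|$.
\end{proof}

If the ball is not contained in $\cK$, or the test is invalid, the procedure still obeys the same bounds on its tests. We let it return an arbitrary unit vector when $\hat g=0$.

Now normalize $x_0=0$ and $R=G=1$, so that $\tau=\eps/2\le1/2$. The substantial improvements on $x$ form the set
\[
T(x):=\{y\in\rr^d:\ f_i(y)\le f_i(x)-\tau\ \text{ for all }i\}.
\]
If $x\preceq0$, then $x$ and $T(x)$ lie in $B(0,1)$. If $x'\preceq x$, then $T(x')\subseteq T(x)$.

\begin{lemma}[A cut from a worse point]\label{lem:cut}
Let $x\preceq0$ with $T(x)\ne\emptyset$. Let $c\in B(0,1)$ satisfy $f_\ell(c)\ge f_\ell(x)$ for some $\ell$. Run lines \ref{l:start}--\ref{l:sep} of Alg.~\ref{alg:cut}. Then line~\ref{l:q} finds a point $q$, and with probability at least $1-\rho/n$ we have $a^\top(y-c)\le0$ for all $y\in T(x)$.
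\end{lemma}

\begin{proof}
Fix $y^*\in T(x)$.

\emph{Step 1: the far end of the ray is worse.} The point $z_4=x+4u$ has $|z_4|\ge3$. The segment $[y^*,z_4]$ meets the unit sphere at some point $w$. By Assumption~\ref{A} and continuity, $f_i(w)\ge f_i(0)\ge f_i(y^*)+\tau$ for every $i$. Since $|z_4-w|\ge2\ge|w-y^*|$, convexity gives
\[
f_i(z_4)\ge f_i(w)+\tau\ge f_i(x)+\tau>f_i(x\pm\delta e_j)\qquad\text{for all }i,j .
\]

\emph{Step 2: the outcome of the bisection.} By Step 1 and line~\ref{l:test}, the points $x\pm\delta e_j$ lie in $C(x+t_+u)$ throughout. Taking their convex hull,
\begin{equation}\label{eq:ball}
B(x,\delta/\sqrt d)\subseteq C(z).
\end{equation}
In particular $x\preceq z$, so $f_i(y^*)\le f_i(z)-\tau$ for all $i$, and \eqref{eq:slater} applies. Moreover,
\begin{equation}\label{eq:tight}
f_k(z)\le f_k(x)+2\delta\qquad\text{for some }k .
\end{equation}
If $t_-=0$, this holds because $|z-x|\le\delta$. Otherwise a query at $t_-$ returned no. Then $f_k(x+t_-u)\le f_k(x)+\delta$ for some $k$, and $z$ is within $\delta$ of $x+t_-u$.

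\emph{Step 3: some objective is almost as large at $c$ as at $z$.} Put $\sigma:=6\sqrt\delta=\tau^2/(24\sqrt d)$. We claim that
\begin{equation}\label{eq:c}
f_i(c)\ge f_i(z)-\sigma\qquad\text{for some }i .
\end{equation}
If $t_+\le\sqrt\delta$, then $f_\ell(c)\ge f_\ell(x)\ge f_\ell(z)-\sqrt\delta$. Suppose $t_+>\sqrt\delta$. The points $c,x,z$ lie on a line in this order, so convexity and \eqref{eq:tight} give
\[
f_k(x)-f_k(c)\le\frac{|x-c|}{t_+}\bigl(f_k(z)-f_k(x)\bigr)\le4\sqrt\delta .
\]
Hence $f_k(z)-f_k(c)\le2\delta+4\sqrt\delta\le\sigma$.

\emph{Step 4: $c$ is not deep inside $C(z)$.} Take $i$ from \eqref{eq:c}. Then $f_i(c)-f_i(y^*)\ge\tau-\sigma\ge\tau/2$. For $c'=c+\frac{3\sigma}\tau(c-y^*)$, convexity gives
\[
f_i(c')\ge f_i(c)+\tfrac{3\sigma}\tau\bigl(f_i(c)-f_i(y^*)\bigr)\ge f_i(z)+\sigma/2 .
\]
So $c'\notin C(z)$. Since $|c'-c|\le6\sigma/\tau=\tau/(4\sqrt d)$, the point $c'$ lies in the convex hull of the points $c\pm\frac\tau4e_j$. One of them is therefore outside $C(z)$, and line~\ref{l:q} finds some $q$. By \eqref{eq:slater}, $q\notin\operatorname{int}C(z)$.

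\emph{Step 5: the cut.} By \eqref{eq:ball} and $|q-x|\le3$, Lemma~\ref{lem:sep} applies. Assume that it succeeds, and let $y\in T(x)$. By the Lipschitz bound, $y+\tau a\in C(x)\subseteq C(z)$. Also $|y+\tau a-q|\le3$. Hence $a^\top(y-q)+\tau\le6\zeta=0.6\,\tau$, and
\[
a^\top(y-c)\le-0.4\,\tau+\tau/4<0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
\emph{Upper bound.} The incumbents lie in $\Omega$ and form a $\preceq$-decreasing sequence, so $\hat x\preceq0$. After line~\ref{l:inc}, either $x=c$ or the oracle said no. In both cases $f_\ell(c)\ge f_\ell(x)$ for some $\ell$. By Lemma~\ref{lem:cut} and a union bound, with probability at least $1-\rho$ every round with $T(x)\neq\emptyset$ produces a cut that keeps $T(x)$.

Assume this event, and suppose that $\Delta(\hat x)>2\tau$. Then some $y\in\Omega$ has $f_i(y)<f_i(\hat x)-2\tau$ for all $i$. This $y$ lies in $S_0:=\Omega\cap B(0,1)$, and
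\[
y+\tfrac\tau2(S_0-y)\ \subseteq\ S_0\cap B(y,\tau)\ \subseteq\ S_0\cap T(\hat x).
\]
Since $T(\hat x)\subseteq T(x)$ for every incumbent $x$, all $n$ rounds were completed and every cut kept this set. The final region therefore has volume at least $(\tau/2)^d\vol S_0$. But a halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume \citep{grunbaum}, and $(1-1/e)^n<(\tau/2)^d$. This is a contradiction.

Each round makes $O(d\log\frac d{\tau\rho})$ queries, and there are $O(d\log\frac2\tau)$ rounds. The ray stays in $B(0,5)$, and Lemma~\ref{lem:sep} stays in $B(x,9)\subseteq B(0,10)$.

\emph{Lower bound.} After rescaling, the main theorem of \citet{zzql} gives an absolute $c'>0$ with the following property for all large $d$. A randomized algorithm that minimizes every convex $1$-Lipschitz $f$ on $B(0,1)$ to accuracy $c'/\sqrt d$, with probability $1/2$, needs $c'd^2/\log d$ exact values.

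At the cost of one value, assume $f(0)=0$. The function $(x,t)\mapsto tf(x/t)+2(t-1)$ is jointly convex on $\{t\ge\max(1,|x|)\}$. Its first term is $1$-Lipschitz in $x$ and $2$-Lipschitz in $t$, so the function is nondecreasing in $t$. Its minimum over $t$, which we call $F(x)$, is thus attained at $t=\max(1,|x|)$. The function $F$ is convex and $5$-Lipschitz, equals $f$ on $B(0,1)$, and is positive for $|x|>2$. So $f_1=\dots=f_M=F$ satisfy Assumption~\ref{A} with $\Omega=B(0,1)$, $R=2$ and $G=5$. Here $\Delta$ is the optimality gap of $f$, and two values of $f$ answer any dominance query. Rescaling gives other $R$ and $G$.
\end{proof}

\subsection{The Whole Pareto Set}

Assume Assumption~\ref{B} with $\mu=R=1$, so $L=\kappa$. For $\lambda$ in the probability simplex, let $f_\lambda=\sum_i\lambda_if_i$ and let $x_\lambda$ be its minimizer. We use the standard inequalities
\begin{gather}
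f_i\bigl(\tfrac{x+y}2\bigr)\le\tfrac12\bigl(f_i(x)+f_i(y)\bigr)-\tfrac18|x-y|^2,\label{eq:mid}\\
\tfrac1{2\kappa}|\nabla f_\lambda(x)|^2\le f_\lambda(x)-f_\lambda(x_\lambda)\le\tfrac12|\nabla f_\lambda(x)|^2,\qquad |x-x_\lambda|\le|\nabla f_\lambda(x)|.\label{eq:pl}
\end{gather}
The next lemma collects standard facts; compare \citet{roy}.

\begin{lemma}\label{lem:geom}
(a) $\Omega_P$ is the set of all $x_\lambda$.
(b) $\Omega_P\subseteq B(0,2\sqrt\kappa)$, and $\cN(s)\le(1+12\kappa^{3/2}/s)^{M-1}$.
(c) $\frac18\dist(x,\Omega_P)^2\le\Delta(x)\le\frac12|\nabla f_\lambda(x)|^2$ for all $x$ and $\lambda$.
Parts (a) and (c) also hold for the problem restricted to an affine subspace.
\end{lemma}

\begin{proof}
(a) The unique minimizer of $f_\lambda$ cannot be dominated. If $x$ is not of the form $x_\lambda$, then $0\notin\operatorname{conv}\{\nabla f_i(x)\}$. A separating hyperplane then gives a direction in which all objectives decrease.

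(b) If $|x|>2\sqrt\kappa$, then $f_i(x)-\min f_i>\kappa/2\ge f_i(0)-\min f_i$ for all $i$, so $0$ dominates $x$. It follows that $|\nabla f_i|\le3\kappa^{3/2}$ on $\Omega_P$. Hence
\[
|x_\lambda-x_{\lambda'}|\le|\nabla f_{\lambda'}(x_\lambda)-\nabla f_\lambda(x_\lambda)|\le3\kappa^{3/2}\|\lambda-\lambda'\|_1 .
\]
The simplex has dimension $M-1$ and $\ell_1$-diameter at most $2$. By comparing volumes, its $t$-separated subsets have at most $(1+4/t)^{M-1}$ points.

(c) A minimizer $p$ of $\sum_if_i$ over the compact set $C(x)$ lies in $\Omega_P$. By \eqref{eq:mid}, the point $(x+p)/2$ improves on $x$ by $|x-p|^2/8$ in every objective. This gives the first inequality, which uses only strong convexity. The second follows from $\Delta(x)\le f_\lambda(x)-f_\lambda(x_\lambda)$ and \eqref{eq:pl}.
\end{proof}

Put $\Gamma:=6\kappa^2$. If $|x|\le5\kappa$, then $|\nabla f_i(x)|\le\Gamma$ for all $i$.

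\begin{lemma}[\textsc{Span}]\label{lem:span}
Let $|x|\le5\kappa$ and $\gamma,\rho\in(0,1/2]$. With $O(m^2d\log\frac{d\kappa}{\gamma\rho})$ dominance queries we can find a subspace $V$ with $\dim V\le m$ such that, with probability at least $1-\rho$, $\dist(\nabla f_i(x),V)\le\gamma$ for all $i$.
\end{lemma}

\begin{proof}
If $m=d$, return $\rr^d$. So let $m=M<d$, and let $E=\operatorname{span}\{\nabla f_i(x)\}$. On $B(x,4\Gamma)$ the objectives are $G$-Lipschitz with $G=5\kappa\Gamma$. Put
\[
t_0=\frac\gamma{\kappa\sqrt d},\qquad r=\frac{t_0^2}{16G},\qquad\beta=\frac r{3\Gamma},\qquad\delta=\frac{\beta^{2m+4}}{100m}\le\frac r4 .
\]
Start with $V=\{0\}$ and alternate the following two steps.

\emph{Testing $V$.} Query $\Dom(x,x+t_0u)$ for all vectors $u$ of an orthonormal basis of $V^\perp$ and their negatives. By smoothness, a yes implies $\nabla f_i(x)^\top u\ge-\kappa t_0/2$ for all $i$. So if all answers are yes, every gradient is within $\gamma$ of $V$, and we return $V$.

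\emph{Enlarging $V$.} Otherwise some unit vector $u\perp V$ gets a no at $t_0$. At $t=3\Gamma$ the answer to $\Dom(x,x+tu)$ is yes, because $f_i(x+tu)-f_i(x)\ge-\Gamma t+t^2/2>0$. Bisection finds $t_0\le t<t'\le3\Gamma$ with $t'-t\le\delta$, a no at $t$ and a yes at $t'$. Let $z=x+tu$ and $b=(x+z)/2$. By the yes at $t'$ and by \eqref{eq:mid}, for all $i$,
\begin{equation}\label{eq:span}
f_i(x)\le f_i(z)+G\delta,\qquad f_i(b)\le f_i(z)+\tfrac12G\delta-\tfrac18t_0^2\le f_i(z)-Gr .
\end{equation}
So $B(b,r)\subseteq C(z)$ and \eqref{eq:slater} applies. The no at $t$ then shows that $x\notin\operatorname{int}C(z)$. Apply Lemma~\ref{lem:sep} with $q=x$, $D=2\Gamma$, $\zeta=\delta/(6\Gamma)$ and failure probability $\rho/(m+1)$. On success it gives a unit vector $a$ with
\begin{equation}\label{eq:normal}
a^\top(y-x)\le\delta\qquad\text{for all }y\in C(z)\cap B(x,4\Gamma).
\end{equation}
Replace $V$ by $V+\rr a$. If this happens $m+1$ times, stop and return $\{0\}$. We show that this cannot occur when all calls succeed.

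\emph{The vector $a$ is far from the old $V$.} Taking $y=b+ra$ in \eqref{eq:normal} gives $\frac t2a^\top u\le\delta-r\le-r/2$. Hence $\dist(a,V)\ge|a^\top u|\ge r/t\ge\beta$.

\emph{The vector $a$ is very close to $E$.} Let $w\perp E$ be a unit vector. By smoothness and \eqref{eq:span},
\[
f_i(x+\sqrt\delta\,w)\le f_i(x)+\kappa\delta/2\le f_i(z)+2G\delta .
\]
Let $\theta=2\delta/r\le1/2$. By \eqref{eq:span} and convexity, $y=(1-\theta)(x+\sqrt\delta\,w)+\theta b$ lies in $C(z)$. Then \eqref{eq:normal} gives $(1-\theta)\sqrt\delta\,a^\top w\le\delta+\theta t/2\le2\delta/\beta$. Therefore
\[
\dist(a,E)\le4\sqrt\delta/\beta=0.4\,\beta^{m+1}/\sqrt m .
\]

\emph{Termination.} Suppose that $m+1$ such vectors are found, and let $A$ be the matrix with these columns. By Gram--Schmidt, the product of its singular values is at least $\beta^{m+1}$. Their squares sum to $m+1$, so the largest $m$ have product at most $(1+1/m)^{m/2}\le\sqrt e$. Projecting the columns onto $E$ gives a matrix of rank at most $m$, so the smallest singular value is at most $0.4\,\beta^{m+1}\sqrt{(m+1)/m}$. As $0.4\sqrt{2e}<1$, this is a contradiction.

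There are at most $m+1$ passes, and each makes $O(md\log\frac{d\kappa}{\gamma\rho})$ queries.
\end{proof}

\begin{lemma}[\textsc{Project}]\label{lem:proj}
Let $|x|\le3\sqrt\kappa$ and $s,\rho\in(0,1/2]$. With $\tO(d\min\{d,m^2\kappa^2\})$ dominance queries we can find $q\preceq x$ such that $\dist(q,\Omega_P)\le s$ with probability at least $1-\rho$. Here $\tO$ hides a fixed power of $\log(d\kappa/(s\rho))$.
\end{lemma}

\begin{proof}
Let $x_1^*$ minimize $f_1$. Every $y\preceq x$ has $|y-x_1^*|\le\sqrt\kappa\,|x-x_1^*|\le4\kappa$, so $|y|\le5\kappa$. Assumption~\ref{A} holds from any such starting point $y$, with radius $2\Gamma$ and Lipschitz constant $11\kappa\Gamma$. It also holds on every affine subspace through $y$. We run the cheaper of two methods.

\emph{First method.} Run DoCut from $x$ with accuracy $s^2/8$ and apply Lemma~\ref{lem:geom}(c). This takes $\tO(d^2)$ queries.

\emph{Second method.} Put $\gamma=s/8$ and start from $y=x$. In each round, compute $V=\textsc{Span}(y,\gamma)$. Run DoCut inside $y+V$, from $y$ and with accuracy $\gamma^2/(8\kappa^2)$, to get $y'\preceq y$. (If $V=\{0\}$, take $y'=y$.) Then move to $y^+=(y+y')/2$. Split the failure probability equally among all calls, and assume that they succeed.

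By Lemma~\ref{lem:geom}(a,c) on $y+V$, the point $y'$ is within $\gamma/\kappa$ of the minimizer of some $f_\lambda$ on $y+V$. So the component of $\nabla f_\lambda(y)$ in $V$ has norm at most $\kappa|y-y'|+\gamma$. Its component in $V^\perp$ has norm at most $\gamma$. By Lemma~\ref{lem:geom}(c) on $\rr^d$,
\[
\Delta(y)\le\tfrac12\bigl(\kappa|y-y'|+2\gamma\bigr)^2\le\kappa^2|y-y'|^2+4\gamma^2 .
\]
By \eqref{eq:mid}, $f_i(y^+)\le f_i(y)-|y-y'|^2/8$ for all $i$. Thus $y^+\preceq y$, and
\[
\Delta(y^+)-4\gamma^2\le\Delta(y)-\tfrac18|y-y'|^2-4\gamma^2\le\Bigl(1-\frac1{8\kappa^2}\Bigr)\bigl(\Delta(y)-4\gamma^2\bigr).
\]
Initially $\Delta\le\Gamma^2/2$. After $\lceil8\kappa^2\ln(8\Gamma^2/s^2)\rceil$ rounds we have $\Delta\le4\gamma^2+s^2/16=s^2/8$, and Lemma~\ref{lem:geom}(c) applies. Each round takes $\tO(m^2d)$ queries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Give the $k$-th subroutine call failure probability $\rho/(2k^2)$. As long as all calls succeed, every point of $P$ is within $s/4$ of $\Omega_P$. By Lemma~\ref{lem:geom}(b), the next call is then made at a point of norm at most $3\sqrt\kappa$, as Lemmas~\ref{lem:span} and~\ref{lem:proj} require. So all calls succeed with probability at least $1-\rho$. Assume this event.

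\emph{Cost.} The points of $P$ are more than $s$ apart, so their nearest Pareto points are more than $s/2$ apart. Hence $|P|\le\cN(s/2)=\cN$, and the algorithm stops. Each point causes one call to \textsc{Span} and at most $2m$ calls to \textsc{Project}. This gives the query bound.

\emph{Coverage.} Fix $\lambda$. Let $c$ minimize $f_\lambda$ over the final set $P$, and let $g=|\nabla f_\lambda(c)|$. By \eqref{eq:pl} and Lemma~\ref{lem:geom}(a), it suffices to show that $g\le\eps$. Suppose that $g>\eps$.

The vector $\nabla f_\lambda(c)$ is within $\eps/2$ of the subspace computed at $c$, so its projection onto that subspace has norm at least $g/2$. One of the polled directions $u$ therefore has $\nabla f_\lambda(c)^\top u\le-g/(2\sqrt m)$. The corresponding point $q\preceq c+hu$ satisfies
\[
f_\lambda(q)\le f_\lambda(c)-\frac{hg}{2\sqrt m}+\frac{\kappa h^2}2<f_\lambda(c)-\frac{\eps g}{8\kappa m}.
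\]
Since $f_\lambda(q)\le f_\lambda(c)$, \eqref{eq:pl} gives $|\nabla f_\lambda(q)|\le\sqrt\kappa\,g$. Whether or not $q$ was added, some $c'\in P$ has $|c'-q|\le s$. Then
\[
f_\lambda(c')\le f_\lambda(q)+\sqrt\kappa\,gs+\tfrac12\kappa s^2\le f_\lambda(q)+2\sqrt\kappa\,gs=f_\lambda(q)+\frac{\eps g}{8\kappa m}<f_\lambda(c).
\]
This contradicts the choice of $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The upper bound follows from Theorem~\ref{thm:all} and Lemma~\ref{lem:geom}(b), stopping the algorithm if it exceeds its budget. For the lower bound, take $R=1$. We construct many problems whose Pareto sets are far apart.

Let $Q$ be the simplex with vertices $c_1,\dots,c_M=0,e_1/2,\dots,e_{M-1}/2$. Let $\Theta$ be a maximal $\frac12$-separated subset of the unit ball of $\operatorname{span}(e_M,\dots,e_d)$. By comparing volumes, $|\Theta|\ge2^{d-M+1}$. Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. For $|\theta|\le1$, the Hessian of $\varphi_\theta(x)=(\theta^\top x)\chi(|x|^2)$ has operator norm at most an absolute constant $C_0\ge2$. Put
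\[
\omega=\frac{\kappa-1}{\kappa+1},\qquad\beta=\frac\omega{C_0},\qquad h=\frac{9\eps}\beta,
\]
and choose $\eps_0$ so that $h\le1/2$. Pick points $s_1,\dots,s_n\in Q$ at mutual distance at least $2h$, with $n\ge c(M)\,h^{-(M-1)}$. For $\theta=(\theta_1,\dots,\theta_n)\in\Theta^n$, define
\[
\Phi_\theta(x)=\beta h^2\sum_{k=1}^n\varphi_{\theta_k}\Bigl(\frac{x-s_k}h\Bigr),\qquad f_i(x)=\tfrac12|x-c_i|^2-\Phi_\theta(x).
\]
The summands are supported in balls of radius $h$ with disjoint interiors. So $\|\nabla^2\Phi_\theta\|\le\omega$ and $|\nabla\Phi_\theta|\le\omega h\le1/2$. The objectives thus have condition number at most $(1+\omega)/(1-\omega)=\kappa$ and minimizers in $B(0,1)$. After multiplication by a constant, they satisfy Assumption~\ref{B}. By Lemma~\ref{lem:geom}(a), the Pareto set is $\Psi_\theta^{-1}(Q)$, where the map $\Psi_\theta(x)=x-\nabla\Phi_\theta(x)$ is $2$-Lipschitz.

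Suppose that $\theta_k\ne\theta'_k$, and let $x=s_k+\beta h\theta_k\in B(s_k,h/2)$. On this ball $\nabla\Phi_\theta=\beta h\theta_k$. So $\Psi_\theta(x)=s_k$, and $x$ is Pareto optimal for $\theta$. But $\Psi_{\theta'}(x)=s_k+\beta h(\theta_k-\theta'_k)$ is at distance at least $\beta h/2$ from $Q$. Hence $x$ is at distance at least $\beta h/4>2\eps$ from the Pareto set for $\theta'$.

No output is therefore correct for two different $\theta$. For each random seed, an algorithm that asks $K$ yes/no questions has at most $2^K$ possible outputs. Averaging over $\theta$, success probability $2/3$ requires $2^K\ge\frac23\,2^{n(d-M+1)}$. Since $d-M+1\ge d/M$, we get $K\ge c(M,\kappa)\,d\,\eps^{-(M-1)}$.
\end{proof}

\subsection{Necessity of the Assumptions}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $k=M-1$, so $d=k+2$. Take unit vectors $v_1,\dots,v_M$ that form a regular simplex centered at $0$ in a $k$-dimensional subspace $V$. Take $a\perp V$ with $|a|=r/2$. Apply a uniformly random rotation to this configuration, and set $c_i=a+v_i$.

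The average of the objectives is $|x-a|^2+1$, so $C(0)\subseteq B(a,r/2)\subseteq\Omega$. Also $f_i(0)-f_i(a)=r^2/4$ for all $i$, so $\Delta(0)\ge r^2/4$.

Fix distinct $x,y\in\Omega$ and let $u=(y-x)/|y-x|$. If $y\preceq x$, then expanding the squares gives
\[
u^\top v_i\ge u^\top\bigl(\tfrac{x+y}2-a\bigr)\ge-\tfrac32r\qquad\text{for all }i .
\]
The simplex contains the ball of radius $1/k$ in $V$. So $\min_iu^\top v_i\le-|u_V|/k$, where $u_V$ is the projection of $u$ onto $V$. Thus $y\preceq x$ implies $|u_V|\le2Mr$. A uniform point on the unit sphere of $\rr^{k+2}$ projects to a uniform point in the unit ball of $\rr^k$. Hence $\Pr[y\preceq x]\le(2Mr)^k$.

Fix the random seed of the algorithm, and consider the run in which every query on distinct points is answered no. This run determines at most $K$ pairs and an output $\hat x$, independently of the rotation. The real run can succeed only if one of those pairs gets a yes, or if $\hat x\in\Omega\setminus\{0\}$ and $\hat x\preceq0$. A union bound gives probability at most $(K+1)(2Mr)^k$. Averaging over the seed shows that some rotation obeys this bound.
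\end{proof}

\begin{proof}[Proof of Observation~\ref{obs}]
Draw a uniform unit vector $v$ and, independently, a uniform point $a\in B(0,1/2)$. Let $x_0=0$ and
\[
f_{1}(x)=\max\{v^\top x,\,|x|-4\},\quad f_{2}(x)=\max\{-v^\top x,\,|x|-4\},\quad f_3(x)=\max\{|x-a|,\,3|x|-2\}.
\]
Assumption~\ref{A} holds with $R=4$ and $G=3$. The point $a$ is the unique minimizer of $f_3$, so $a\in\Omega_P$.

Fix the random seed. The answers are binary, so the algorithm has only countably many possible queries. Almost surely, $v^\top y\ne v^\top x$ for all of them with $y\ne x$. We show that the answer to such a query does not depend on $a$.

By the symmetry between $f_1$ and $f_2$, assume $v^\top y>v^\top x$. If $f_1(y)>f_1(x)$, the answer is no. Otherwise $f_1(x)\ge v^\top y>v^\top x$, which forces $|x|-4>v^\top x\ge-|x|$. So $|x|>2$ and $f_3(x)=3|x|-2>4$. If $|y|\ge5/4$, then $f_3(y)=3|y|-2$. If $|y|<5/4$, then $f_3(y)<7/4$. In both cases the comparison of $f_3(y)$ with $f_3(x)$ does not depend on $a$.

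The output is therefore independent of $a$. Each of its points is within $\eps$ of $a$ with probability at most $(2\eps)^d$.
\end{proof}

\end{document}
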